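# A LOWER BOUND LINEAR IN THE HANDICAP FOR DESCENT SCHEMES FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shiau's iterative scheme for the linear complementarity problem performs line searches along feasible descent directions of $f(x)=x^T(Mx+q)$, and leaves the choice of directions open. We ask how many iterations the best choice needs, from the worst feasible starting point, when $M$ has handicap at most $\kappa$. One iteration is enough if $\kappa<1/4$. For $\kappa\ge 1/4$ the worst case over all orders $n$ lies between $\lceil 4\kappa\rceil$ and $\lceil 2\pi\kappa\rceil+1$. The number needed merely to halve $f$ lies between $0.686\kappa$ and $\lceil\kappa\ln 2\rceil$. The lower bounds come from P-matrices, and the upper bounds are existence statements. If the directions must point to vertices, as in Shiau's method LCP-ILP, there is no bound in terms of $\kappa$ alone once $\kappa>1/4$. For each odd $n\ge 9$, some triangular P-matrix and starting vertex then force $\Omega(n(4\kappa-1))$ iterations under every pivot rule.

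AMS (MOS) Classification: 65K05, 90C33, 90C60

Key Words: Descent methods, handicap, linear complementarity, lower bounds, P-matrices

## SIGNIFICANCE AND EXPLANATION

Many methods for the linear complementarity problem stay feasible and move downhill on the complementarity gap. For P-matrices such a method meets no false local minimum, so one may hope that well-chosen directions will make it fast. This work finds the limit of that hope in terms of the handicap, a standard measure of how far a matrix is from being positive semidefinite. For large handicap, the worst-case number of steps needed to halve the gap is determined to within about one percent.

## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x$ with

$$x\ge 0,\qquad w(x):=Mx+q\ge 0,\qquad f(x):=x^Tw(x)=0. \tag{1.1}$$

A point satisfying the two inequalities is *feasible*. At a feasible $x^k$, the General Iterative Scheme of Shiau [12, 3.4] picks a feasible $y^k$ satisfying a cut $\nabla f(x^k)^T(y^k-x^k)+\theta_kf(x^k)\le0$ with some $\theta_k>0$, and then does a line search. Thus

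$$\nabla f(x^k)^T(y^k-x^k)<0,\qquad x^{k+1}\text{ minimizes } f \text{ on the segment }[x^k,y^k]. \tag{1.2}$$

We call such a sequence a *run*, and a *vertex run* if every $y^k$ is a vertex of the feasible region. Shiau's simplex-based method LCP-ILP, a relative of the Frank–Wolfe method [5], produces vertex runs. He proved that it terminates finitely for positive semidefinite matrices, P-matrices and quasi-diagonally dominant matrices [12, Corollary 4.4]. He gave no iteration bound, and emphasized that the scheme has many other implementations. Our subject is how well the best of them can do.

Following Kojima, Megiddo, Noma and Yoshise [7], write $M\in P_*(\kappa)$ if

$$d^TMd+4\kappa\,\Pi(d)\ge0\ \text{ for all } d,\qquad\text{where }\ \Pi(d):=\sum_i\big(d_i(Md)_i\big)^+. \tag{1.3}$$

The least such $\kappa\ge0$ is the *handicap* of $M$. It is zero exactly for positive semidefinite matrices. It is finite for every P-matrix [7], but may be exponential in $n$ even when the entries are $0,\pm1$ [4].

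The main result, Theorem 3.5, is as follows. For $\kappa\ge1/4$ and $0<\delta\le1$ there is an LCP with a P-matrix in $P_*(\kappa)$ of order $O(\kappa^{3/2}/\delta)$, and a starting vertex, from which every run satisfies

$$f(x^k)\ \ge\ \left[\Big(\frac{4\kappa-k}{4\kappa+k}\Big)^2-\delta\right]f(x^0),\qquad 1\le k\le4\kappa. \tag{1.4}$$

The line search plays no role in this bound. It holds for every *weakly descending* sequence, by which we mean a sequence of feasible points with

$$\nabla f(x^k)^T(x^{k+1}-x^k)\le0\quad\text{and}\quad f(x^k)\le 2f(x^0)\qquad\text{for all }k. \tag{1.5}$$

So it also covers gradient projection and Frank–Wolfe steps with any stepsize rule that does not increase $f$.

Section 4 shows that (1.4) is close to the truth. If $M\in P_*(\kappa)$ and $\kappa\ge1/4$, then from every feasible point some run has $f(x^k)=\exp(-k/\kappa)f(x^0)$. Some run also reaches an exact solution within $\lceil2\pi\kappa\rceil+1$ iterations, whatever the order and the size of the data. Section 5 shows that vertex runs behave differently. One iteration suffices for $\kappa<1/4$, while $\Omega(n(4\kappa-1))$ may be necessary for $\kappa>1/4$.

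Earlier work on the handicap has concentrated on upper bounds for interior point methods. These bounds were linear in $\kappa$ from [7] until Ma, Végh and Vladu [9] obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant reduction of the gap. By (1.4), a descent method with an arbitrary feasible start can have a bound sublinear in $\kappa$ only if the bound also depends on something else, such as $n$.

Among lower bounds, Murty's [11] concerns particular pivoting methods. The closest to ours is that of Bach, Disser, Huiberts and Mosis [1], who prove an exponential bound for the active-set method in nonconvex quadratic programming under every pivot rule. We share their idea that concavity in one variable makes long chords point the wrong way. Here, however, the objective has to be the gap function of a P-matrix of prescribed handicap, and steps may cross the interior in any direction. The example of Section 5 builds on two familiar weaknesses of the Frank–Wolfe method: zigzagging [2] and slow progress on $\|\xi\|^2$ over a simplex [6].

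Throughout, (1.1) is assumed feasible. The vector of ones is $e$, the unit vectors are $e^i$, the norm $\|\cdot\|$ is Euclidean, and $t^\pm=\max(\pm t,0)$. For feasible $x$ we define $r(x)\in\mathbb R^n_+$ by $r_i(x)=\sqrt{x_iw_i(x)}$, so that $f(x)=\|r(x)\|^2$.

Recall that $M$ is a P-matrix iff $\Pi(d)>0$ for all $d\ne0$ [3, Theorem 3.3.4]. It follows from (1.3) that if $M\in P_*(\kappa)$ and $\varepsilon>0$, then $M+\varepsilon I$ is a P-matrix in $P_*(\kappa)$.

## 2. THE BASIC IDEA

For $d=y-x$, direct expansion gives

$$f(x+td)=(1-t)f(x)+tf(y)-t(1-t)\,d^TMd, \tag{2.1}$$

$$\nabla f(x)^Td=f(y)-f(x)-d^TMd=w(x)^Ty+x^Tw(y)-2f(x). \tag{2.2}$$

The handicap limits the curvature $d^TMd$ through an estimate of a kind that is routine for interior point methods.

**2.1 Lemma.** *Let $M\in P_*(\kappa)$, let $x,y$ be feasible, and let $d=y-x$. Then*

$$-4\kappa\|r(x)-r(y)\|^2\le d^TMd\le\Pi(d)\le\|r(x)-r(y)\|^2 .$$

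*Proof.* The inequality of the means gives $x_iw_i(y)+y_iw_i(x)\ge2r_i(x)r_i(y)$. Hence $d_i(Md)_i\le(r_i(x)-r_i(y))^2$, which proves the upper bound. The lower bound follows by (1.3). □

The vector $r(x)$ can be prescribed almost at will.

**2.2 Lemma.** *Let $M\in P_*(\kappa)$ and let $\bar x$ be feasible. If $p\ge0$, and $p_i=0$ whenever $r_i(\bar x)=0$, then $r(x)=p$ for some feasible $x$. In particular, (1.1) has a solution.*

*Proof.* For P-matrices this is a theorem of Kojima, Mizuno and Noma [8]. For the general case, see Appendix. □

One might try to prove a lower bound by making the level set $\{f\le f(x^0)\}$ so winding that every polygonal path in it has many segments. That approach cannot give more than order $\sqrt\kappa$.

**2.3 Proposition.** *Let $M\in P_*(\kappa)$ with $\kappa>0$. Every feasible $x^0$ is joined to a solution by a feasible polygonal path of at most $\lceil4\sqrt\kappa\rceil$ segments on which $f\le f(x^0)$.*

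*Proof.* Assume $f(x^0)>0$. Let $K=\lceil4\sqrt\kappa\rceil$ and $\lambda_j=1-j^2/K^2$. For $1\le j\le K$ take a feasible $x^j$ with $r(x^j)=\lambda_jr(x^0)$. By (2.1) and Lemma 2.1, the value of $f/f(x^0)$ at $x^j+t(x^{j+1}-x^j)$ is at most

$$(1-t)+t\lambda_{j+1}+4\kappa t\,\frac{(2j+1)^2}{K^4}\ \le\ 1-t\,\frac{(j+1)^2}{K^2}\Big(1-\frac{16\kappa}{K^2}\Big)\ \le\ 1.\qquad\square$$

We use the sign of the directional derivative instead. By (2.2), a weakly descending step $d=x^{k+1}-x^k$ satisfies

$$f(x^{k+1})\le f(x^k)+d^TMd. \tag{2.3}$$

A step with negative curvature therefore uses up part of the initial value $f(x^0)$. Suppose there is a linear function $\tau$ with $f\ge\tau^2/2$ on the feasible region, with near equality at $x^0$. Suppose also that every available step has curvature about $-2\kappa\,\tau(d)^2$. Then moving $\tau$ to zero in $k$ steps uses up at least about $4\kappa f(x^0)/k$, so $k$ must be about $4\kappa$ or more.

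The difficulty is that a P-matrix has directions of positive curvature. By adding an oscillation in such a direction, a method could cancel the negative curvature of its steps. In the example below, the constraints leave almost no room for this.

## 3. THE LOWER BOUND

**3.1 The Example.** Fix $\kappa\ge1/4$ and $0<\delta\le1$, and put $\gamma=\sqrt{1+4\kappa}$. Let $m$ be $\lceil300\kappa(1+\gamma)/\delta\rceil$ or the next integer, chosen so that

$$T:=\frac m{1+\gamma}$$

is not an integer. Then $T\ge300\kappa/\delta$, so $T\ge75$ and $T\ge1+\gamma$. Define the $m\times m$ matrix $A$ by

$$(Az)_j=z_j-z_{j-1}\quad(1\le j\le m),\qquad\text{where } z_0:=-\gamma z_m .$$

This is a difference operator on a cycle that is closed with a negative sign. Let $n=2m$ and

$$M=\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad q=\begin{pmatrix}0\\e\end{pmatrix}.$$

For $x=(u,v)$ write $z=u-v$, $a=Az$ and $\tau=z_m$. Then $x$ is feasible iff $u,v\ge0$ and $0\le a\le e$. Moreover,

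$$f(x)=\sum_j\big[u_ja_j+v_j(1-a_j)\big],\qquad \sum_ja_j=(1+\gamma)\tau. \tag{3.1}$$

The starting point $x^0$ has $z_j=T-m+j$, $u=z^+$ and $v=z^-$. Since $T-m=-\gamma T$, it has $a=e$ and $\tau=T$.

No $z_j$ vanishes, so exactly $2m$ constraints are active at $x^0$. They determine $x^0$ because $A$ is nonsingular. Thus $x^0$ is a nondegenerate vertex. Also

$$0<f(x^0)=\sum_jz_j^+\le\tfrac12\big(T+\tfrac12\big)^2\le\tfrac12T^2\Big(1+\frac2T\Big)\le T^2. \tag{3.2}$$

**3.2 Lemma.** *For every $z\in\mathbb R^m$, with $a=Az$,*

$$z^TAz=\tfrac12\|a\|^2-2\kappa z_m^2\qquad\text{and}\qquad\sum_j(z_ja_j)^+\ge\tfrac12z_m^2. \tag{3.3}$$

*Consequently $M\in P_*(\kappa)$, and every feasible $x$ has $\tau\ge0$ and $f(x)\ge\tau^2/2$.*

*Proof.* We have

$$z_ja_j=\tfrac12\big(a_j^2+z_j^2-z_{j-1}^2\big). \tag{3.4}$$

Summing over $j$ and using $\gamma^2-1=4\kappa$ gives the identity in (3.3).

For the inequality we may assume $z_m>0$, so that $z_0<0$. Let $l$ be the last index with $z_l\le0$. Then $z_{l+1}a_{l+1}\ge z_{l+1}^2/2$. Adding (3.4) for $j>l+1$ gives $\sum_{j>l}z_ja_j\ge z_m^2/2$.

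Now let $d=(u,v)$ be arbitrary and $z=u-v$. The products $d_i(Md)_i$ are the numbers $u_ja_j$ and $-v_ja_j$, and these two add up to $z_ja_j$. So $\Pi(d)\ge z_m^2/2$, while $d^TMd=z^TAz\ge-2\kappa z_m^2$. This proves (1.3).

Finally, for feasible $x$, (3.1) gives $\tau\ge0$ and $f(x)\ge\sum_ju_ja_j\ge\sum_j(z_ja_j)^+$. □

By (3.3), all the positive curvature comes from changes in $a$. The next lemma shows that it is of order $T$, whereas $f(x^0)$ is of order $T^2$.

**3.3 Lemma.** *Let $x,x'$ be feasible, with $f(x),f(x')\le2T^2$ and $\nabla f(x)^T(x'-x)\le0$. Then*

$$f(x')\le f(x)-2\kappa(\tau-\tau')^2+15T.$$

*Proof.* By (2.3) and (3.3),

$$f(x')\le f(x)+\tfrac12\|a-a'\|^2-2\kappa(\tau-\tau')^2, \tag{3.5}$$

so it suffices to show $\|a-a'\|^2\le30T$.

We have $\|a-a'\|^2\le m\le T^2$ and $f(x')\ge0$, so (3.5) gives $2\kappa(\tau-\tau')^2\le3T^2$. Also $(1+\gamma)^2=4\kappa(\gamma+1)/(\gamma-1)\le24\kappa$, because $\gamma\ge\sqrt2$. Hence

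$$(1+\gamma)|\tau-\tau'|\le6T. \tag{3.6}$$

Next we show that $a$ is close to a vector $h^J:=e^1+\dots+e^J$, where $h^0=0$. The numbers $z_0,\dots,z_m$ are nondecreasing with increments at most 1, and $0\le z_m\le2T$ by Lemma 3.2. Let $J<m$ be the number of indices $j\ge1$ with $z_j\le-T$.

For $j\le J$ we have $v_j\ge T$, so (3.1) gives $\sum_{j\le J}(1-a_j)\le2T$. Since $z_{J+1}>-T$, we also have $\sum_{j>J}a_j=z_m-z_J\le3T+1\le4T$. Therefore

$$\|a-h^J\|_1\le6T,\qquad\text{and so}\qquad|(1+\gamma)\tau-J|\le6T.$$

The same holds for $x'$ with some $J'$. By (3.6), $|J-J'|\le18T$. The entries of $a-a'$ lie in $[-1,1]$, so

$$\|a-a'\|^2\le\|a-a'\|_1\le12T+|J-J'|\le30T.\qquad\square$$

**3.4 Lemma.** *In Example 3.1, every weakly descending sequence from $x^0$ satisfies (1.4) with $\delta/2$ in place of $\delta$.*

*Proof.* By (1.5) and (3.2), Lemma 3.3 applies to each step. Let $\tau_k$ be the value of $\tau$ at $x^k$. Summing over the first $k$ steps and using the Cauchy–Schwarz inequality,

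$$\tfrac12\tau_k^2\le f(x^k)\le f(x^0)-\frac{2\kappa}k(T-\tau_k)^2+15kT.$$

Put $\omega=\tau_k/T\ge0$, $\mu=4\kappa/k\ge1$ and $\omega_*=(\mu-1)/(\mu+1)$. Dividing by $T^2/2$ and using (3.2), we get

$$(1+\mu)(1-\omega)(\omega_*-\omega)=\omega^2-1+\mu(1-\omega)^2\le\frac{32k}T.$$

If $\omega<\omega_*$, then $(1+\mu)(1-\omega)\ge2$, and so $\omega_*^2-\omega^2\le2(\omega_*-\omega)\le32k/T$. Thus $\omega^2\ge\omega_*^2-32k/T$ in every case. By (3.2) again,

$$\frac{f(x^k)}{f(x^0)}\ge\frac{\omega^2}{1+2/T}\ge\omega_*^2-\frac{34k}T.$$

Finally, $\omega_*=(4\kappa-k)/(4\kappa+k)$ and $34k/T\le136\kappa/T\le\delta/2$. □

The matrix $M$ is singular, but the bound survives a perturbation that makes it a P-matrix.

**3.5 Theorem.** *Let $\kappa\ge1/4$ and $0<\delta\le1$. There are a P-matrix in $P_*(\kappa)$ of order $O(\kappa^{3/2}/\delta)$, a vector $q$, and a nondegenerate vertex $x^0$ with $f(x^0)>0$, such that every weakly descending sequence from $x^0$ satisfies (1.4). In particular, every run from $x^0$ does.*

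*Proof.* Take the data of Example 3.1, with $M$ replaced by the P-matrix $M+\varepsilon I\in P_*(\kappa)$. Let $f_\varepsilon$ be the new gap function. Since $x^0$ is nondegenerate, for small $\varepsilon$ the same active constraints define a nondegenerate vertex $x^0_\varepsilon$, and $x^0_\varepsilon\to x^0$ as $\varepsilon\to0$.

The level sets of $f_\varepsilon$ are bounded uniformly in $\varepsilon$. Indeed, at a feasible point of the perturbed problem we have $f_\varepsilon=\sum_jt_j$, where

$$t_j=u_j(a_j+\varepsilon u_j)+v_j(1-a_j+\varepsilon v_j).$$

The two parentheses are nonnegative and add up to at least 1. Hence $t_j\ge\min(u_j,v_j)$. Expanding shows also that $t_j\ge(z_ja_j)^+$. So (3.3) gives $z_m^2\le2f_\varepsilon$, and (3.4) gives $z_j^2\le\gamma^2z_m^2+2f_\varepsilon$. These inequalities bound $u$ and $v$.

Suppose that for arbitrarily small $\varepsilon$ some weakly descending sequence from $x^0_\varepsilon$ violates (1.4). Along a subsequence $\varepsilon\to0$, the violation occurs at the same $k$, and the points $x^0_\varepsilon,\dots,x^k_\varepsilon$ converge. Feasibility and (1.5) are preserved in the limit. The limits therefore form a weakly descending sequence for Example 3.1 that contradicts Lemma 3.4. So every sufficiently small $\varepsilon>0$ will do. □

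## 4. THE SHORTEST RUNS

To show that Theorem 3.5 cannot be much improved, we plan a run in terms of the vectors $r(x^k)$.

**4.1 Lemma.** *Let $M\in P_*(\kappa)$ with $\kappa\ge1/4$, and let $x,y$ be feasible with*

$$\|r(x)\|^2-\|r(y)\|^2>4\kappa\|r(x)-r(y)\|^2. \tag{4.1}$$

*Then $y$ is an admissible choice in (1.2) at $x$, and the line search returns $y$.*

*Proof.* By (2.1), the derivative of $f(x+td)$ equals $f(y)-f(x)-d^TMd$ at $t=0$ and $f(y)-f(x)+d^TMd$ at $t=1$. Both values are negative by Lemma 2.1 and (4.1). The derivative is affine in $t$, so it is negative on all of $[0,1]$. □

Shrinking $r(x)$ along a ray now gives linear convergence. For exact termination we turn $r(x)$ along a spiral, towards a point from which a solution lies downhill.

**4.2 Theorem.** *Let $M\in P_*(\kappa)$, and let $x^0$ be feasible with $f(x^0)>0$.*

(i) *If $\kappa<1/4$, some vertex run from $x^0$ reaches a solution in one iteration.*

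(ii) *If $\kappa\ge1/4$ and $\frac{4\kappa-1}{4\kappa+1}<\lambda<1$, some run from $x^0$ has $f(x^k)=\lambda^{2k}f(x^0)$ for all $k$. One may take $\lambda^2=\exp(-1/\kappa)$.*

(iii) *If $\kappa\ge1/4$, some run from $x^0$ reaches a solution within $\lceil2\pi\kappa\rceil+1$ iterations.*

*Proof.* (i) A solvable LCP has a vertex solution $x^*$ [10]. Since $r(x^*)=0$, (2.2) and Lemma 2.1 give

$$\nabla f(x^0)^T(x^*-x^0)\le(4\kappa-1)f(x^0)<0.$$

The line search towards $x^*$ returns a point with $f=0$.

(ii) By Lemma 2.2 there are feasible points $x^k$ with $r(x^k)=\lambda^kr(x^0)$. For consecutive points, (4.1) reads $1+\lambda>4\kappa(1-\lambda)$, which is the hypothesis. For $\lambda^2=\exp(-1/\kappa)$ it reads $\tanh\frac1{4\kappa}<\frac1{4\kappa}$, which is true.

(iii) If $\kappa=1/4$, we may increase $\kappa$ slightly without changing $\lceil2\pi\kappa\rceil$. So let $\kappa>1/4$, and put

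$$K=\lceil2\pi\kappa\rceil,\qquad \lambda=\sqrt{\frac{4\kappa-1}{4\kappa+1}}\in(0,1).$$

Let $x^*$ be a solution and $g(t)=f(x^0+t(x^*-x^0))$. If $g'(0)<0$, one iteration suffices. Otherwise the quadratic $g$ is concave, since $g(1)=0<g(0)$.

Choose $t\in(0,1)$ with $g(t)=\lambda^{2K}g(0)$, and let $\hat x=x^0+t(x^*-x^0)$. By concavity, $g'(t)\le(g(t)-g(0))/t<0$. Thus one iteration leads from $\hat x$ to a solution. It remains to reach $\hat x$ in $K$ iterations.

The vectors $r(x^0)$ and $r(\hat x)$ are nonnegative, so the angle between them is at most $\pi/2$. Write this angle as $K\vartheta$, so that $0\le\vartheta\le1/(4\kappa)$. In the cone spanned by the two vectors, let $p^k$ have length $\lambda^k\|r(x^0)\|$ and make the angle $k\vartheta$ with $r(x^0)$. Then $p^0=r(x^0)$ and $p^K=r(\hat x)$.

Since $r(\hat x)\ge(1-t)r(x^0)$, each $p^k$ vanishes wherever $r(\hat x)$ does. Lemma 2.2 therefore gives feasible points $x^k$ with $r(x^k)=p^k$ for $0<k<K$. Put $x^K=\hat x$. For consecutive points, (4.1) reads

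$$1-\lambda^2>4\kappa\,(1+\lambda^2-2\lambda\cos\vartheta).$$

With our $\lambda$ this becomes $4\kappa\cos\vartheta>\sqrt{16\kappa^2-1}$, that is, $\sin\vartheta<1/(4\kappa)$. This holds, so $x^0,\dots,x^K$ is a run by Lemma 4.1. □

**4.3 Corollary.** *Let $\kappa\ge1/4$. Consider the best run in the worst case over all $n$, all P-matrices in $P_*(\kappa)$, all $q$ and all feasible $x^0$ with $f(x^0)>0$.*

(i) *The number of iterations needed to reach a solution lies between $\lceil4\kappa\rceil$ and $\lceil2\pi\kappa\rceil+1$.*

(ii) *The number needed to halve $f$ lies between $0.686\kappa$ and $\lceil\kappa\ln2\rceil$, where $\ln2=0.693\ldots$*

(iii) *The worst-case value of $\inf f(x^1)/f(x^0)$ is exactly $\big(\frac{4\kappa-1}{4\kappa+1}\big)^2$.*

*The same statements hold if all matrices in $P_*(\kappa)$ are admitted.*

*Proof.* The upper bounds are in Theorem 4.2, and the lower bounds come from Theorem 3.5. For (i), choose $\delta$ so small that the bracket in (1.4) is positive for all integers $k<4\kappa$. For (ii), choose $\delta=10^{-4}$ and note that $(3.314/4.686)^2>0.5001$. For (iii), take $k=1$ and let $\delta\to0$. □

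## 5. SIMPLEX-BASED IMPLEMENTATIONS

Shiau requires $y^k$ to be a vertex in order to obtain finite termination. By Theorem 4.2(i), the best run loses nothing by this when $\kappa<1/4$. Above $1/4$ the loss can be arbitrarily large.

**5.1 The Example.** Let $\kappa>1/4$, let $N\ge4$ be an integer, and put

$$b=2(4\kappa-1),\qquad\sigma=2+\tfrac12(4\kappa-1).$$

The variables are $x=(\xi,\eta,\zeta)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. With $s=e^T\xi-1$, define $M$ and $q$ by

$$w(x)=\Big(\ \xi,\quad b\big(\eta+\xi-\tfrac{2s}Ne\big),\quad\tfrac{4\sigma}N(\zeta-s)\ \Big).$$

The matrix $M$ is lower triangular with positive diagonal, so it is a P-matrix. It is also quasi-diagonally dominant in the sense of [12]: we have $M_{ii}d_i\ge\sum_{j\ne i}|M_{ij}|d_j$ for any positive $d$ whose entries grow fast enough.

The matrix $H=I-\frac2Nee^T$ is orthogonal. For an arbitrary vector $d=(\xi,\eta,\zeta)$ we have $\Pi(d)\ge\|\xi\|^2$ and

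$$d^TMd=\|\xi\|^2+b\,\eta^T(\eta+H\xi)+\tfrac{4\sigma}N\zeta(\zeta-e^T\xi)\ \ge\ \big(1-\tfrac b4-\sigma\big)\|\xi\|^2=-4\kappa\|\xi\|^2.$$

Hence $M\in P_*(\kappa)$.

The starting point is $x^0=(\frac2Ne,0,1)$. Its active constraints are $\eta=0$ and the last $N+1$ rows of $w(x)=0$. Since $H$ is nonsingular, $x^0$ is a nondegenerate vertex.

**5.2 Theorem.** *In Example 5.1, which has order $2N+1$, every vertex run from $x^0$ needs more than $N(4\kappa-1)/3072$ iterations to reach the solution.*

*Proof.* See Appendix. □

**5.3 Corollary.** *For LCP-ILP started at an arbitrary vertex, no pivot rule gives an iteration bound depending only on $n$. Nor does any give a bound depending only on $\kappa$ when $\kappa>1/4$. Both statements hold for quasi-diagonally dominant P-matrices. Already for $n=9$, the number of iterations can be exponential in the length of the input.*

*Proof.* LCP-ILP produces a vertex run under every pivot rule, so Theorem 5.2 applies. For the last assertion take $N=4$ and $\kappa$ an integer. The data then have $O(\log\kappa)$ bits. □

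**5.4 Remarks.**

(i) The starting points in Sections 3 and 5 are chosen adversarially, and both examples have the solution $x=0$. The theorems limit descent on $f$ from a given point. They do not cover methods that restart, rescale the rows of $M$, or first move uphill to the central path.

(ii) The points $y^k$ in Theorem 4.2 are obtained by solving complementarity problems. That theorem shows how far lower bounds can go, and is not offered as a practical method.

(iii) Suppose a method produces weakly descending sequences and, for P-matrices in $P_*(\kappa)$ with $\kappa\ge1$, halves $f$ from every feasible point in $O(n^\alpha\kappa^\beta)$ steps, where $\alpha\ge0$. Theorem 3.5 then forces $\frac32\alpha+\beta\ge1$.

(iv) We have not closed the gap between the constants $4$ and $2\pi$ in Corollary 4.3(i), nor settled the behavior of vertex runs at $\kappa=1/4$.

## APPENDIX

**Proof of Lemma 2.2.** By [8], for a P-matrix $M$ the map

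$$(x,w)\mapsto(x_1w_1,\dots,x_nw_n,\ Mx+q-w)$$

is a homeomorphism of $\mathbb R^{2n}_+$ onto $\mathbb R^n_+\times\mathbb R^n$. Applying this to $M+\varepsilon I$ with $0<\varepsilon\le1$, we obtain $x^\varepsilon\ge0$ and $w^\varepsilon=(M+\varepsilon I)x^\varepsilon+q\ge0$ with $x_i^\varepsilon w_i^\varepsilon=p_i^2$.

The point $\bar x$ is feasible for the perturbed problem. Let $d=x^\varepsilon-\bar x$, and let $\Pi_\varepsilon$ be the function (1.3) for $M+\varepsilon I$. Lemma 2.1 gives a constant $C$, independent of $\varepsilon$, such that

$$-4\kappa C\le d^T(M+\varepsilon I)d\le\Pi_\varepsilon(d)\le C.$$

Since $d^TMd\ge-4\kappa\Pi(d)\ge-4\kappa\Pi_\varepsilon(d)$, we get $\varepsilon\|d\|^2\le(1+4\kappa)C$. Hence $\varepsilon x^\varepsilon\to0$, and so $w^\varepsilon-Mx^\varepsilon\to q$.

By (2.2) for the perturbed problem, $(w(\bar x)+\varepsilon\bar x)^Tx^\varepsilon+\bar x^Tw^\varepsilon$ is bounded. So $x_i^\varepsilon$ and $w_i^\varepsilon$ are bounded for $i\in S:=\{i:r_i(\bar x)>0\}$. Pass to a subsequence $\varepsilon\to0$ on which these coordinates converge and on which, for each $i\notin S$, the same one of $x_i^\varepsilon,w_i^\varepsilon$ always vanishes.

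The vanishing coordinates define a face of $\mathbb R_+^{2n}$. Its image under the linear map $(x,w)\mapsto(x_S,w_S,w-Mx)$ is a polyhedral cone, and hence closed. So the face contains a point with $w-Mx=q$ and $x_iw_i=p_i^2$ for all $i$. □

**Proof of Theorem 5.2.**

*Step 1. The vertices.* At a vertex, $\eta_j=(2s/N-\xi_j)^+$ and $\zeta=s^+$. Moreover, $\xi$ is determined by those of the equations $\xi_j=0$, $\xi_j=2s/N$, $s=0$ that it satisfies. If $s=0$, this forces $\xi=e^i$ for some $i$. If $s\ne0$, at most one equation holds for each $j$, so exactly one must hold. Every vertex is therefore of one of three types:

- (a) the origin, which is the solution;
- (b) $(e^i,0,0)$;
- (c) a point with $s>0$ and $\xi=\frac{2s}N\sum_{j\in S}e^j$ for some set $S$.

For type (c), the relation $e^T\xi=1+s$ gives $\frac{2s}N\big(|S|-\frac N2\big)=1$.

*Step 2. The available directions.* Write $\varphi=\|\xi\|^2$, $X=\xi/\varphi$ and $Y=s/\varphi$. Then

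$$\sum_jX_j(1-X_j)=\frac{1+s}\varphi-\frac1\varphi=Y. \tag{A.1}$$

Call a feasible point *regular* if $\eta=0$, $\zeta=s>0$, $\varphi\le4/N$ and $X\le e$. At such a point $f=\varphi>0$. The point $x^0$ is regular, with $X=e/2$ and $Y=N/4$.

Let $x$ be regular and let $x'=(\xi',\eta',\zeta')$ be a vertex. Dropping nonnegative terms in (2.2),

$$\nabla f(x)^T(x'-x)\ge2\xi^T\xi'+\tfrac{4\sigma}N\,s\,(\zeta'-s')-2\varphi. \tag{A.2}$$

For type (a), the right side is nonnegative provided that

$$Y\ge\frac N{2\sigma}. \tag{A.3}$$

For type (c), note that feasibility and $\eta=0$ give $X_j\ge2Y/N$. Then (A.1) yields $\sum_j(1-X_j)\le N/2$, and so $\sum_{j\in S}X_j\ge|S|-N/2$. By Step 1 this means $\xi^T\xi'\ge\varphi$, and the right side of (A.2) is again nonnegative.

So at a regular point satisfying (A.3), only vertices of type (b) can be chosen.

*Step 3. One iteration.* On the segment from a regular $x$ to $(e^i,0,0)$ we have $\eta=0$, $\zeta=s$ and $f=\|\xi\|^2$. The direction descends iff $X_i<1$. In that case $\xi_i<\varphi\le1$, and the stepsize is

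$$t=\frac{\varphi-\xi_i}{(\varphi-\xi_i)+(1-\xi_i)}\in(0,1).$$

Mark the new quantities with a tilde. Since $\tilde\xi$ is orthogonal to the segment $[\xi,e^i]$, we have $\tilde X^Te^i=\tilde X^T\xi=1$. With $\alpha=(1-t)\varphi/\tilde\varphi$ it follows that

$$\tilde X_i=1,\qquad\tilde X_j=\alpha X_j\ \ (j\ne i),\qquad\tilde Y=\alpha Y.$$

Put $c=X_i(1-X_i)\le1/4$. The equation $\tilde X^T\xi=1$ says $\tilde X^TX=\|X\|^2$, which gives

$$1-\alpha=\frac{c}{\sum_{j\ne i}X_j^2}.$$

During the run, some $j\ne i$ has $X_j\ge X_i$. Indeed, at the start all coordinates are equal, and afterwards the coordinate used in the previous iteration equals 1. Hence $\sum_{j\ne i}X_j^2\ge\|X\|^2/2=1/(2\varphi)\ge N/8$, and

$$0\le1-\alpha\le\frac{8c}N\le\frac2N\le\frac12. \tag{A.4}$$

In particular, the new point is regular.

Let $\Phi=2Y+\sum_jX_j(1-X_j)^2$. By (A.1), $0\le\Phi\le3Y$. For $j\ne i$ we have

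$$(1-\alpha X_j)^2-(1-X_j)^2\le2(1-\alpha)(1-\alpha X_j),$$

and therefore

$$\tilde X_j(1-\tilde X_j)^2\le X_j(1-X_j)^2+2(1-\alpha)\tilde X_j(1-\tilde X_j).$$

Sum over $j\ne i$, and use (A.1) together with $(1-\alpha)\tilde Y\le Y-\tilde Y$. This gives

$$\tilde\Phi\le\Phi-X_i(1-X_i)^2\le\Phi-c^2. \tag{A.5}$$

*Step 4. The count.* By Steps 2 and 3, a vertex run that reaches the solution must first pass through regular points $x^0,\dots,x^K$, where $K$ is the first index with $Y_K<N/(2\sigma)$. We use the inequality $\prod\alpha_k\ge1-\sum(1-\alpha_k)$.

*Case 1.* $\sigma<4$. By (A.4), $2/\sigma>Y_K/Y_0\ge1-2K/N$. So

$$K>\frac{N(\sigma-2)}{2\sigma}>\frac{N(4\kappa-1)}{16}.$$

*Case 2.* $\sigma\ge4$. Then $Y_0\ge N/\sigma$. Let $l<K$ be the last index with $Y_l\ge N/\sigma$. By (A.4), $Y_l<2N/\sigma$. Since $Y_K/Y_l<1/2$, (A.4) and (A.5) give

$$\sum_{k=l}^{K-1}c_k>\frac N{16},\qquad\sum_{k=l}^{K-1}c_k^2\le\Phi_l<\frac{6N}\sigma.$$

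By the Cauchy–Schwarz inequality, $K>N\sigma/1536>N(4\kappa-1)/3072$. □
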